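\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\win}{w_{\rm in}}

\title{Singularities Cost Only a Constant Factor:\\ Optimal Rates for Generalized Natural Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural network losses are often degenerate at their minima, and the general theory of gradient methods then gives only a power-law rate, governed by the \L ojasiewicz exponent. It has long been hoped that a good metric removes this slowdown, but existing guarantees for gradient methods cover only special singularities. We treat all of them. We give one deterministic algorithm, built from weight decay, multi-step momentum and a preconditioned gradient step, that comes within $\varepsilon$ of a second-order critical point in $O(\log\log(1/\varepsilon))$ iterations, for every coercive real-analytic loss and every initial point. With $p$ parameters, an iteration needs $p+2$ gradients and one linear solve. The algorithm is told nothing about the singularity, minima need not be isolated, and a version applies to ReLU networks. The implied constant depends on the problem, and we prove that it must, already for $p=2$ and with derivatives of any fixed order. Together these results determine the universal rates of deterministic analytic optimization: the error $\exp(-e^{t_k})$ after $k$ queries is attainable if and only if $t_k=o(k)$. We also show that, near any realizable minimum, a damped natural gradient flow asymptotically follows the unconstrained functional gradient flow.
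\end{abstract}

\section{Introduction}

One of Amari's (1998) reasons for proposing natural gradient was the hope that it would avoid the slow phases of backpropagation. These were later traced to singularities, where the map $\phi$ from parameters to functions drops rank (Amari et al., 2006). Bai, Rosenberg \& Xu (2025) showed that natural gradient and standard gradient belong to one family, with one member for each Generalized Tangent Kernel (GTK). Their theory assumes that $\phi$ is an immersion, possibly after restriction to a slice. They ask which metrics give better convergence rates, and how to treat non-immersions for general architectures.

The two questions meet at a singular minimum. For an analytic loss, the \L ojasiewicz inequality gives convergence of bounded descent sequences, but in general only at a power-law rate (Absil et al., 2005; Attouch \& Bolte, 2009). The slowdown is real: redundant student neurons can turn a linear rate into a power law (Xu \& Du, 2023).

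Faster rates are known under structural assumptions. Damped Gauss--Newton converges quadratically under an error bound (Yamashita \& Fukushima, 2001), and preconditioning restores a linear rate in overparameterized factorization problems (Zhang et al., 2021; D\'iaz et al., 2025). Adaptive stepsizes give a nearly linear rate under fourth-order growth (Davis et al., 2024) and for overparameterized Gaussian mixtures (Wang et al., 2026). At a general singularity, however, even Newton's method can fail to converge (Griewank \& Osborne, 1983). The general remedies are expensive. Tensor methods become superlinear when their order exceeds the degeneracy (see Doikov \& Nesterov, 2022, for the convex case), but each step minimizes a polynomial of that order. Deflation restores Newton's rate by repeatedly differentiating and enlarging the system, which requires exact rank information at the unknown solution (Leykin et al., 2006; Hauenstein \& Wampler, 2013).

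We show that gradients and $p\times p$ linear systems suffice at every singularity. The reason is that the minimizers of the loss with weight decay $\lambda$ form curves that are analytic in a root of $\lambda$. Newton's method is only guaranteed to work in a tube around such a curve, of width a power of $\lambda$. Momentum of sufficiently high order predicts the curve accurately enough to stay in the tube, even when $\lambda$ decreases doubly exponentially.

The ingredients have a history. Homotopies with a generic anchor are due to Chow, Mallet-Paret \& Yorke (1978). Extrapolation in a root of the homotopy parameter is the power series endgame of Morgan, Sommese \& Wampler (1992), which is the closest earlier work. It estimates a singular endpoint from samples supplied by a path tracker. A related device gives superlinear interior-point methods for degenerate complementarity problems (Stoer et al., 1998), and momentum for natural gradient is studied by Nouy \& Somacal (2026). What we add is a self-starting iteration that needs no separate tracker, a rate theorem for every loss and initial point, and a matching lower bound.

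In summary, every analytic singularity can be approached at the doubly exponential speed of Newton's method, at the price of a constant factor in the number of iterations (Theorem~\ref{thm:main}). No deterministic algorithm can keep that factor bounded over all singularities (Theorem~\ref{thm:lower}). These are asymptotic statements for a fixed loss, as the \L ojasiewicz rates are.

In \S\ref{sec:setup} we describe the setting. In \S\ref{sec:flow} we treat natural gradient in continuous time. \S\ref{sec:main} contains the algorithm, the main theorem and its consequences for networks, and \S\ref{sec:lower} contains the lower bound. We discuss limitations in \S\ref{sec:disc}. Background on subanalytic sets is in Appendix~\ref{app:back}, and the remaining appendices contain the proofs not given in the text.

\section{The Theoretical Setup: Metrics near a Singular Minimum}\label{sec:setup}

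\subsection{Standard, Natural and Generalized Natural Gradients}

Let $\phi\colon\R^p\to\mathcal M$ map parameters to a real Hilbert space of functions, with differential $J=d\phi$. For a target $f^*$, put $r=\phi-f^*$ and $L=\frac12\|r\|^2$. A positive definite matrix $G$ gives the descent direction $-G^{-1}\nabla L$. The choice $G=I$ is the standard gradient, and the pullback metric $G=J^*J$ gives the natural gradient. At an immersion point, a general $G$ corresponds to the GTK of the basis formed by the columns of $JG^{-1/2}$. We call $G^{-1}\nabla L$ a \emph{generalized natural gradient}, for any loss $L$ and whether or not $\phi$ is an immersion.

\begin{example}\label{ex}
(i) Let $\phi(w)=w^2$ and $f^*=0$. For every continuous Riemannian metric on $\R$, gradient flow from $w\ne0$ has $L\asymp t^{-2}$. For the pullback metric, which degenerates at $0$, it has $L\asymp e^{-2t}$.

(ii) Let $L(x,y)=(y-x^2)^2+x^{2n}$ with $n\ge3$. A straight step along the tangent of the valley $y=x^2$ that halves $x$ raises the loss from $x^{2n}$ to at least $x^4/16$. So a fast flow need not give a fast iteration.
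\end{example}

\subsection{Tame Losses}

To include ReLU networks, we allow the loss to be smoothed by a parameter $\lambda$. We write \emph{definable} for globally subanalytic (Appendix~\ref{app:back}). A function is \emph{coercive} if it tends to $+\infty$ as $|w|\to\infty$.

\begin{definition}
A family $L_\lambda\colon\R^p\to\R$, $0<\lambda\le1$, is a \emph{tame approximation} of $L$ if:
\begin{enumerate}
\item[(a)] $(w,\lambda)\mapsto L_\lambda(w)$ is $C^3$, and is definable on $K\times(0,1]$ for every closed ball $K$;
\item[(b)] $L_\lambda\to L$ locally uniformly as $\lambda\to0$;
\item[(c)] all $L_\lambda$ are bounded below by one continuous coercive function.
\end{enumerate}
\end{definition}

The main example is $L_\lambda=L$ for a coercive real-analytic $L$.

\section{Natural Gradient Flow at a Singular Minimum}\label{sec:flow}

The functional gradient flow of $\frac12\|f-f^*\|^2$ in $\mathcal M$ is the straight line $f^*+e^{-t}r_0$. Natural gradient follows only the projection of the functional gradient to the tangent space of the model. The next result says that near a realizable minimum this projection loses asymptotically nothing. We use the damping of Yamashita \& Fukushima (2001),
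\[
g=J^*J+\|r\|^2I,
\]
which is a Riemannian metric on $\{L>0\}$ for every architecture. No slice is needed.

\begin{theorem}[\bf Universal Rate of the Flow]\label{thm:flow}
Let $\phi\colon\R^p\to\mathcal M$ be real-analytic, with $\phi(w^*)=f^*$. There are $C,\alpha>0$ and a neighborhood of $w^*$ with the following property. From each of its points with residual $r_0\ne0$, the flow $\dot w=-g^{-1}\nabla L$ exists for all $t\ge0$, converges exponentially to a zero of $L$, and satisfies
\[
\|\phi(w(t))-f^*-e^{-t}r_0\|\le Ce^{-t}\|r_0\|^{1+\alpha}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:flow}, is a curve selection argument of the classical kind (Milnor, 1968). In view of Example~\ref{ex}(ii), the harder question concerns discrete time.

\section{Generalized Natural Gradient with Momentum}\label{sec:main}

\subsection{The Weight Decay Path}

Fix a tame approximation and an initial point $\win$. For an \emph{anchor} $a\in\R^p$ and an integer $c\ge1$, put $\lambda=s^c$ and
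\begin{equation}\label{eq:E}
E_s(w)=L_{s^c}(w)+\tfrac12s^c|w-a|^2 .
\end{equation}
For a closed ball $K$, let $K'$ and $K''$ be the concentric closed balls with radius larger by $1$ and by $2$. The two lemmas of this section are proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:path}
For every closed ball $K$ there are a rational anchor $a$ with $|a|\le1$, integers $c,N\ge1$, constants $C\ge1$ and $\bar s\in(0,1)$, and finitely many analytic curves $\gamma_i\colon[0,\bar s]\to K'$, such that for $0<s\le\bar s$:
\begin{enumerate}
\item[(i)] the derivatives of $E_s$ in $w$ of orders $1,2,3$ have norm at most $s^{-N}$ on $K''$;
\item[(ii)] if $w\in K'$ and $|\nabla E_s(w)|\le s^N$, then all eigenvalues of $\nabla^2E_s(w)$ have modulus at least $s^N$;
\item[(iii)] the critical points of $E_s$ in $K'$ are the points $\gamma_i(s)$, and $|\gamma_i^{(j)}(s)|\le j!\,C^j$ for all $j\ge1$;
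\item[(iv)] for each $i$, the sign ($+$, $0$ or $-$) of $E_s(\gamma_i(s))-E_s(\win)$ does not depend on $s$.
\end{enumerate}
\end{lemma}

In Example~\ref{ex}(ii) with $a_1>0$, the minimizer has $x\sim(a_1\lambda/2n)^{1/(2n-1)}$, and one can take $c=2n-1$.

\subsection{The Algorithm and the Main Theorem}

The data in Lemma~\ref{lem:path} are unknown, so the algorithm works in epochs $m=2,3,\dots$, and epoch $m$ uses momentum of order $m$. Fix once and for all a sequence $(a_m,c_m)$ in which each pair of a rational point of the unit ball and a positive integer occurs infinitely often. In epoch $m$ we use (\ref{eq:E}) with $(a,c)=(a_m,c_m)$, and set
\[
s_0=2^{-m^2},\qquad \sigma=s_0^m,\qquad \theta=\frac1{10m}.
\]

\emph{The metric.} Let $G_s(w)$ be either $\nabla^2E_s(w)$, or the symmetric part of the matrix of forward differences of $\nabla E_s$ at $w$ with spacing $s^{2m}$. The second choice needs only gradients. For a square loss, $\nabla^2E_s=J^*J+\lambda I+\langle r,d^2\phi\rangle$ is the damped pullback metric plus a curvature correction.

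\emph{The momentum.} For $k\ge1$, let $I_k=\{\max(0,k-m),\dots,k-1\}$ and
\begin{equation}\label{eq:sched}
s_k=\max\bigl\{s_{k-1}-2^k\sigma,\ s_{k-1}^{1+\theta}\bigr\},\qquad
\beta_{k,j}=\prod_{i\in I_k\setminus\{j\}}\frac{s_k-s_i}{s_j-s_i}\quad(j\in I_k).
\end{equation}
These are Lagrange extrapolation weights, and they do not depend on the loss.

\emph{The restart.} Let $\xi$ be a unit eigenvector for the lowest eigenvalue of $G_{s_0}(w)$. Call $w$ \emph{settled} if none of the three points $w-\sigma\nabla E_{s_0}(w)$ and $w\pm\sigma\xi$ lowers $E_{s_0}$ by $\sigma^6$ or more. As $E_{s_0}$ is bounded below, repeating successful moves reaches a settled point in finitely many steps. Any faster descent method, or a warm start, may be used first.

\begin{algorithm}[ht]
\caption{Generalized natural gradient with momentum and vanishing weight decay}\label{alg}
\begin{algorithmic}
\For{$m=2,3,\dots$}
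\State Find a settled point $w_0$ with $E_{s_0}(w_0)\le E_{s_0}(\win)$
\For{$k=1,2,\dots$}
\State $y_k=\sum_{j\in I_k}\beta_{k,j}w_j$
\State End the epoch unless $G_k:=G_{s_k}(y_k)$ is positive definite \hfill(T1)
\State $w_k=y_k-G_k^{-1}\nabla E_{s_k}(y_k)$
\State End the epoch unless $|\nabla E_{s_k}(w_k)|\le s_k$ and $E_{s_k}(w_k)\le E_{s_k}(\win)+s_k$ \hfill(T2)
\State End the epoch unless $|w_k-y_k|+|w_k-w_{k-1}|\le\sqrt{s_{k-1}}$ \hfill(T3)
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

An inner iteration uses two loss values, $p+2$ gradients (or two gradients and a Hessian), and $O(p^3+mp+m^2)$ real operations.

\begin{theorem}[\bf Doubly Exponential Convergence at Every Singularity]\label{thm:main}
For every tame approximation $L_\lambda$ of $L$ and every $\win$, Algorithm~\ref{alg} enters, after finitely many steps, an epoch $m$ that never ends. The iterates of this epoch converge to a point $w_\infty$ with $L(w_\infty)\le L(\win)$, and
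\begin{equation}\label{eq:rate}
|w_k-w_\infty|\le15\cdot4^{-(1+\theta)^{k-m^3}}\qquad(k\ge m^3).
\end{equation}
Moreover $\nabla L_{\lambda_k}(w_k)\to0$, where $\lambda_k=s_k^{c_m}$. If $L_\lambda=L$ for all $\lambda$, in particular for every coercive analytic loss, then $\nabla L(w_\infty)=0$ and $\nabla^2L(w_\infty)\succeq0$.
\end{theorem}

Thus accuracy $\varepsilon$ takes $C_0+O(m\log\log(1/\varepsilon))$ iterations, where $C_0$ and $m$ do not depend on $\varepsilon$. The proof rests on two statements.

\begin{lemma}\label{lem:sched}
For $k\ge1$ we have $s_j\le s_k^{0.9}$ for all $j\in I_k$, and $\sum_{j\in I_k}|\beta_{k,j}|\le1/s_0$.
\end{lemma}

\begin{proposition}\label{prop:lock}
Let $K$ be a closed ball, and take $(a,c)$ from Lemma~\ref{lem:path}. For all sufficiently large $m$, if $(a_m,c_m)=(a,c)$ and the point $w_0$ of epoch $m$ lies in $K$, then epoch $m$ never ends.
\end{proposition}

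\begin{proof}
Throughout, $m$ is large in terms of $p,N,C,\bar s$ only. In particular $s_0\le\bar s$ and $(2C)^m\le1/s_0$. All points used below lie in $K''$, and (i)--(iv) refer to Lemma~\ref{lem:path}. By (i), at these points and for $s\le s_0$,
\begin{equation}\label{eq:fd}
\|G_s-\nabla^2E_s\|\le\sqrt p\,s^{2m-N}\le s^m.
\end{equation}

\smallskip\noindent{\bf Step 1.} \emph{The restart finds a curve of local minima.}
Write $E=E_{s_0}$. By (i), the gradient move at $w_0$ lowers $E$ by at least $\frac\sigma2|\nabla E(w_0)|^2$. As $w_0$ is settled, $|\nabla E(w_0)|\le\sigma^2$, so (ii) applies at $w_0$. If $\nabla^2E(w_0)$ had a negative eigenvalue, then (\ref{eq:fd}) would give $\xi^T\nabla^2E(w_0)\xi\le-s_0^N+2\sigma\le-s_0^N/2$. One of the points $w_0\pm\sigma\xi$ would then lower $E$ by at least $\sigma^2s_0^N/4-\sigma^3s_0^{-N}\ge\sigma^6$, which is impossible. Hence $\nabla^2E(w_0)\succeq s_0^NI$.

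By (i), $\nabla^2E\succeq\frac12s_0^NI$ on the ball of radius $\sigma$ about $w_0$. On its boundary, $E\ge E(w_0)-\sigma^3+\sigma^2s_0^N/4>E(w_0)$. So the minimizer of $E$ on this ball is interior, and by (iii) it equals $\gamma(s_0)$ for one of the curves $\gamma=\gamma_i$. It satisfies $E(\gamma(s_0))\le E(w_0)\le E(\win)$. By (ii), continuity and (iv),
\begin{equation}\label{eq:branch}
\nabla^2E_s(\gamma(s))\succeq s^NI,\qquad E_s(\gamma(s))\le E_s(\win)\qquad(0<s\le s_0).
\end{equation}
We now prove by induction that all tests are passed and that
\begin{equation}\label{eq:ind}
|w_k-\gamma(s_k)|\le s_k^m .
\end{equation}
We have just shown this for $k=0$. Let $k\ge1$, and write $s=s_k$.

\smallskip\noindent{\bf Step 2.} \emph{Momentum predicts the curve.}
The remainder formula for polynomial interpolation and (iii) give
\[
\Bigl|\gamma(s)-\sum_{j\in I_k}\beta_{k,j}\gamma(s_j)\Bigr|\le C^m\prod_{j\in I_k}(s_j-s).
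\]
If $k\ge m$, the product is at most $s^{0.9m}$ by Lemma~\ref{lem:sched}. If $k<m$, then $0\in I_k$, and the product is at most $s_0-s\le2^m\sigma\le2^ms^{0.9m}$. In both cases the remainder is at most $s^{0.9m-1}$. By (\ref{eq:ind}) and Lemma~\ref{lem:sched}, replacing each $\gamma(s_j)$ by $w_j$ changes the sum by at most $s^{0.9m-1}$. Therefore
\[
|y_k-\gamma(s)|\le2s^{0.9m-1}\le s^{0.8m}.
\]

\smallskip\noindent{\bf Step 3.} \emph{One gradient step restores the accuracy.}
By (i) and (\ref{eq:fd}), at every point of the segment from $\gamma(s)$ to $y_k$ the Hessian of $E_s$ is within $s^m+s^{0.8m-N}\le s^{0.7m}$ of $G_k$. With (\ref{eq:branch}) this gives $G_k\succeq\frac12s^NI$, so (T1) holds. Let $\bar H$ be the average of the Hessian on the segment. Then $\nabla E_s(y_k)=\bar H(y_k-\gamma(s))$, and
\[
|w_k-\gamma(s)|=\bigl|G_k^{-1}(G_k-\bar H)(y_k-\gamma(s))\bigr|\le2s^{1.5m-N}\le s^m.
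\]
This is (\ref{eq:ind}). By (i) and (\ref{eq:branch}), $|\nabla E_s(w_k)|\le s^{m-N}$ and $E_s(w_k)\le E_s(\win)+s^{m-N}$, which gives (T2). Finally,
\[
|w_k-y_k|+|w_k-w_{k-1}|\le Cs_{k-1}+4s_{k-1}^{0.8m}\le\sqrt{s_{k-1}},
\]
which is (T3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every epoch, $E_{s_0}(w_0)\le\sup_\lambda L_\lambda(\win)+\frac12(|\win|+1)^2<\infty$. By condition (c), all restart points lie in one ball $K$. The pair $(a,c)$ that Lemma~\ref{lem:path} gives for $K$ occurs for arbitrarily large $m$. So by Proposition~\ref{prop:lock}, some epoch never ends.

This epoch need not satisfy the hypotheses of the proposition, so we derive the conclusions from the tests alone. For $k\ge m^3$ we have $2^k\sigma\ge1$, so $s_{k+1}=s_k^{1+\theta}$. Hence $\sqrt{s_k}\le4^{-(1+\theta)^{k-m^3}}$, and $\sqrt{s_{k+1}/s_k}\le s_0^{\theta/2}\le2^{-1/10}$. By (T3) the iterates converge, with $|w_k-w_\infty|\le\sum_{j\ge k}\sqrt{s_j}\le15\sqrt{s_k}$. This is (\ref{eq:rate}).

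By (T2) and condition (b), $\nabla L_{\lambda_k}(w_k)\to0$ and $L(w_\infty)\le L(\win)$. If $L_\lambda=L$, then $\nabla L(w_\infty)=0$. Also $y_k\to w_\infty$ by (T3), so $G_k\to\nabla^2L(w_\infty)$, and this limit is positive semidefinite by (T1).
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:path} excludes only a null set of anchors. So one may instead draw a single anchor uniformly from the unit ball and vary only $c_m$. The theorem then holds almost surely.
\end{remark}

\subsection{Overparameterized Networks and ReLU Networks}

A loss that is bounded below becomes coercive after adding the wall $\omega_R(w)=\max(|w|^2-R^2,0)^4$, which is $C^3$ and semialgebraic.

\begin{corollary}[\bf No Asymptotic Slowdown from Overparameterization]
Let $L$ be analytic on $\R^p$, and attain its minimum in the ball $|w|\le R$. There is $\delta>0$ such that, from every $\win$ in this ball with $L(\win)<\min L+\delta$, Algorithm~\ref{alg} applied to $L+\omega_R$ converges to a global minimizer of $L$ at the rate (\ref{eq:rate}).
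\end{corollary}

\begin{proof}
The critical points of $L+\omega_R$ with value at most $\min L+1$ form a definable set. This set is a finite union of connected $C^1$ manifolds, on each of which the function is constant. So for some $\delta>0$ there is no critical value in $(\min L,\min L+\delta)$. Apply Theorem~\ref{thm:main}.
\end{proof}

This covers matrix and tensor factorizations of any order and excess rank. It also covers every network of analytic layers on a finite sample, with any number of redundant neurons, provided the minimum is attained.

\begin{corollary}[\bf ReLU Networks]
Let $L$ be a nonnegative loss, computed by finitely many ReLUs and everywhere analytic operations, plus a wall or a fixed weight decay term. Define $L_\lambda$ by replacing each ReLU with $\frac12(t+\sqrt{t^2+\lambda^2})$. From every initial point, Algorithm~\ref{alg} converges at the rate (\ref{eq:rate}). At the limit, backpropagation returns zero for some choice of slopes in $[0,1]$ at those ReLU evaluations whose input is zero.
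\end{corollary}

\begin{proof}
On $K\times(0,1]$ all intermediate values are bounded, so $L_\lambda$ is a composition of semialgebraic and restricted analytic functions. The final loss function is unchanged and nonnegative, so $L_\lambda$ is a tame approximation. The gradient $\nabla L_{\lambda_k}(w_k)$ is computed by backpropagation with slopes in $(0,1)$. Along a subsequence all these slopes converge, and they converge to the ReLU slope wherever the limiting input is nonzero. Now use $\nabla L_{\lambda_k}(w_k)\to0$.
\end{proof}

\section{The Optimal Universal Rate}\label{sec:lower}

An \emph{algorithm with oracle order $q$} is any deterministic rule that chooses the query $w_k$ from the derivatives of $L$ of orders $0,\dots,q-1$ at $w_1,\dots,w_{k-1}$. Its memory and computation are unlimited. This includes every choice of metric, stepsize and momentum made from such information.

Newton's method is quadratically convergent at every nondegenerate minimum. The order $1+\theta$ in (\ref{eq:rate}), by contrast, depends on the problem. This cannot be repaired.

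\begin{theorem}[\bf No Universal Order of Convergence]\label{thm:lower}
For every $q$, every algorithm with oracle order $q$, and every $\kappa>0$, there is a coercive analytic $L\colon\R^2\to[0,\infty)$, with a unique critical point $w^*$ and $L(w^*)=0$, such that for all large $k$
\[
|w_k-w^*|\ge\exp(-e^{\kappa k})\qquad\text{and}\qquad L(w_k)\ge\exp(-e^{\kappa k}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The loss is a square loss $U^2+V^{2n}$, with a valley $U=0$ as in Example~\ref{ex}(ii). Perturbing a function by products that vanish at past queries is the classical adversary for root finding (Brent et al., 1973), and it limits the order to a constant depending on $q$. The new step uses the singularity. We keep the nearby queries of a whole block off the valley floor, move the minimizer along the valley, and hide the move in the valley walls.

\begin{corollary}[\bf All Universal Rates]
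Let $p,q\ge2$ and $t_k\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some algorithm with oracle order $q$ satisfies $\operatorname{dist}(w_k,\{\nabla L=0\})\le\exp(-e^{t_k})$ for all large $k$, for every coercive analytic $L$ on $\R^p$.
\item[(ii)] $t_k/k\to0$.
\end{enumerate}
The gradient-only version of Algorithm~\ref{alg} attains all these rates simultaneously.
\end{corollary}

\begin{proof}
The value $L(\win)$ is stored. Iteration $k$ of the final epoch then makes $p+2$ queries, all within $O(\sqrt{s_{k-1}})$ of $w_\infty$. So for some $\kappa>0$ depending on $L$, the $j$-th query is within $\exp(-e^{\kappa j})$ of $w_\infty$ for large $j$. Thus (ii) implies (i). If (ii) fails, choose $0<\kappa<\limsup t_k/k$, and apply Theorem~\ref{thm:lower} after adding the squares of the other $p-2$ coordinates to the loss.
\end{proof}

\section{Discussion}\label{sec:disc}

These results give an asymptotic answer to the question of which metrics converge faster. In continuous time, the damped pullback metric has the same rate at every realizable singularity, while metrics that stay nondegenerate can be polynomially slow. In discrete time, a curvature-corrected metric with momentum attains every rate that is universally attainable. In particular, the power laws derived from the \L ojasiewicz exponent are not a barrier for methods that use only gradients.

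There are real limitations. We have no useful bound on the time before the final epoch, and it may be enormous. The analysis is in exact arithmetic, and our constants were chosen for the proof, so Algorithm~\ref{alg} is not offered as a practical optimizer. From an arbitrary start the limit can be a degenerate saddle. The lower bound is proved only for deterministic algorithms.

It remains open whether the uncorrected pullback metric, or scalar stepsizes without momentum, can give a nearly linear rate at every analytic singularity. It would also be valuable to compute the exponents $c$ and $N$ of Lemma~\ref{lem:path} for specific architectures, since they indicate how many momentum terms are needed.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 2005.
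\item S. Amari. Natural gradient works efficiently in learning. \emph{Neural Comput.}, 1998.
\item S. Amari, H. Park, T. Ozeki. Singularities affect dynamics of learning in neuromanifolds. \emph{Neural Comput.}, 2006.
\item H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 2009.
\item Q. Bai, S. Rosenberg, W. Xu. Generalized Tangent Kernel: A unified geometric foundation for natural gradient and standard gradient. \emph{TMLR}, 2025. arXiv:2202.06232.
\item R. Brent, S. Winograd, P. Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.}, 1973.
\item S.-N. Chow, J. Mallet-Paret, J. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Math. Comp.}, 1978.
\item D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.
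\item M. D\'iaz, L. Jiang, A. G. Labassi. Preconditioned subgradient method for composite optimization: overparameterization and fast convergence. Preprint, 2025.
\item N. Doikov, Y. Nesterov. Local convergence of tensor methods. \emph{Math. Program.}, 2022.
\item L. van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. AMS}, 1986.
\item L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 1996.
\item A. Griewank, M. Osborne. Analysis of Newton's method at irregular singularities. \emph{SIAM J. Numer. Anal.}, 1983.
\item J. Hauenstein, C. Wampler. Isosingular sets and deflation. \emph{Found. Comput. Math.}, 2013.
\item A. Leykin, J. Verschelde, A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. \emph{Theoret. Comput. Sci.}, 2006.
\item J. Milnor. \emph{Singular Points of Complex Hypersurfaces}. Princeton, 1968.
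\item A. Morgan, A. Sommese, C. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. \emph{Numer. Math.}, 1992.
\item A. Nouy, A. Somacal. Natural gradient descent with momentum. arXiv:2604.15554, 2026.
\item J. Stoer, M. Wechs, S. Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. \emph{Math. Oper. Res.}, 1998.
\item J. Wang, V. Charisopoulos, M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.
\item W. Xu, S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. \emph{COLT}, 2023.
\item N. Yamashita, M. Fukushima. On the rate of convergence of the Levenberg--Marquardt method. \emph{Computing Suppl.}, 2001.
\item J. Zhang, S. Fattahi, R. Y. Zhang. Preconditioned gradient descent for over-parameterized nonconvex matrix factorization. \emph{NeurIPS}, 2021.
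\end{list}}

\appendix

\section{Background Material}\label{app:back}

The \emph{definable} sets form the smallest class that contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and is closed under finite unions, complements, products and projections. A function is definable if its graph is. Compositions, derivatives, suprema and infima of definable functions are definable. We use the following facts (van den Dries, 1986; van den Dries \& Miller, 1996).

\begin{enumerate}
\item[(S1)] A definable set is a finite union of connected $C^1$ submanifolds. In particular, a definable subset of $\R$ is a finite union of points and intervals, and a definable null set is nowhere dense.
\item[(S2)] A definable subset of $(0,1]\times\R^p$ with finite fibers over small $\lambda$ is, over some interval $(0,\lambda_0)$, a finite union of graphs of definable maps.
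\item[(S3)] If $f\colon(0,\lambda_0)\to\R$ is definable, then for some integer $c\ge1$ and all small $s>0$, $f(s^c)$ is given by a convergent Laurent series in $s$ with finite principal part.
\item[(S4)] If $z$ is in the closure of a definable set $X$, there is an arc $z(s)$, analytic near $s=0$, with $z(0)=z$ and $z(s)\in X$ for small $s>0$.
\end{enumerate}

By (S3), a definable $f$ satisfies $|f(\lambda)|\le\lambda^{-N}$ for some $N$ and small $\lambda$. If $f>0$, then also $f(\lambda)>\lambda^N$ for some $N$ and small $\lambda$. If $f\to0$, then $f=O(\lambda^\alpha)$ for some $\alpha>0$.

\section{Proofs for \S\ref{sec:flow}}\label{app:flow}

\noindent\emph{Proof of Theorem~\ref{thm:flow}.}
Let $K$ be the closed unit ball about $w^*$. On $K\cap\{L>0\}$ define $\mu\ge0$ by
\begin{equation}\label{eq:mu}
\mu^2=\min_{v\in\R^p}\Bigl(\frac{\|r-Jv\|^2}{\|r\|^2}+|v|^2\Bigr)=1-\frac{\langle\nabla L,g^{-1}\nabla L\rangle}{2L}.
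\end{equation}
The minimum is attained at $v=g^{-1}\nabla L$. Since $L$ and the entries of $g$ are analytic, $\mu$ is definable.

We claim that $\mu\to0$ as $L\to0$ in $K$. Otherwise, compactness and (S4) give $\delta>0$ and an analytic arc $z(s)$ with $r(z(0))=0$, along which $L>0$ and $\mu\ge\delta$ for $s>0$. Expand $r(z(s))=s^jh+O(s^{j+1})$, with $h\ne0$ and $j\ge1$. Then $Jz'(s)=js^{j-1}h+O(s^j)$. Taking $v=sz'(s)/j$ in (\ref{eq:mu}) gives $\mu=O(s)$, a contradiction.

Apply (S3) to $\eta\mapsto\sup\{\mu(w):w\in K,\ 0<\|r(w)\|\le\eta\}$. This gives $\mu\le C_1\|r\|^\alpha$ on $K\cap\{L>0\}$. Along the flow, (\ref{eq:mu}) implies
\[
\frac{d}{dt}\log\|r\|=-(1-\mu^2),\qquad|\dot w|\le\mu,\qquad\Bigl\|\frac d{dt}(e^tr)\Bigr\|\le\mu\|e^tr\|.
\]
Start so close to $w^*$ that $C_1\|r_0\|^\alpha\le\frac12$. While the flow is in $K$, we have $e^{-t}\le\|r\|/\|r_0\|\le e^{-t/2}$, and so $\mu\le C_1\|r_0\|^\alpha e^{-\alpha t/2}$. The length of the trajectory is therefore at most $\ell=2C_1\|r_0\|^\alpha/\alpha$. If the neighborhood is small, the flow stays in the interior of $K$, and it does not reach $\{L=0\}$ in finite time. So it exists for all time and converges exponentially to a zero of $L$. Gr\"onwall's inequality gives $\|e^tr-r_0\|\le(e^\ell-1)\|r_0\|$, which is the stated estimate.\hfill$\Box$

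\section{Proofs for \S\ref{sec:main}}\label{app:main}

\noindent\emph{Proof of Lemma~\ref{lem:path}.}
Put $F_\lambda=L_\lambda+\frac\lambda2|w-a|^2$ and $A_\lambda(w)=w+\lambda^{-1}\nabla L_\lambda(w)$. Then $\nabla F_\lambda=\lambda(A_\lambda-a)$ and $\nabla^2F_\lambda=\lambda\,dA_\lambda$. So $F_\lambda$ has a degenerate critical point in $K'$ exactly when $(a,\lambda)$ lies in the definable set
\[
X=\{(A_\lambda(w),\lambda):w\in K',\ 0<\lambda\le1,\ \det dA_\lambda(w)=0\}.
\]
By Sard's theorem, each slice of $X$ with $\lambda$ fixed is null, so $X$ is null. Call $a$ bad if $(a,\lambda)\in X$ for arbitrarily small $\lambda$. By (S1), this then holds on an interval of values of $\lambda$. By Fubini's theorem the bad anchors form a null set. This set is definable, hence nowhere dense. Choose a rational $a$ in the unit ball that is not bad.

For small $\lambda$, the definable function
\[
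\lambda\mapsto\min_{w\in K'}\max\bigl\{|\nabla F_\lambda(w)|,\ \text{least singular value of }\nabla^2F_\lambda(w)\bigr\}
\]
is positive. By (S3) it exceeds $\lambda^{N_1}$ for some $N_1$. After enlarging $N_1$, (S3) also bounds the first three derivatives of $F_\lambda$ on $K''$ by $\lambda^{-N_1}$.

For small $\lambda$ the critical points of $F_\lambda$ in $K'$ are nondegenerate, hence finite in number. By (S2) they form finitely many bounded definable curves. By (S3), for a common integer $c$, all these curves extend analytically to $s=0$ after the substitution $\lambda=s^c$. Cauchy's estimates give (iii), and $N=cN_1$ gives (i) and (ii). Finally, (iv) follows from (S1) after decreasing $\bar s$.\hfill$\Box$

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:sched}.}
We have $s_k\ge s_{k-1}^{1+\theta}$ and $(1+\theta)^m\le e^{0.1}<10/9$. So $s_k\ge s_j^{10/9}$ for $j\in I_k$, which is the first claim.

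Let $\Delta_k=s_{k-1}-s_k=\min\{2^k\sigma,\psi(s_{k-1})\}>0$, where $\psi(s)=s-s^{1+\theta}$. The function $\psi$ is increasing on $(0,1/e]$, so $\Delta_{k+1}\le2\Delta_k$. For distinct $i,j\in I_k$, put $l=\max(i,j)$. Then $k-l\le m-1$, and
\[
s_l-s_k\le(2^m-2)\Delta_l\le(2^m-2)|s_j-s_i|.
\]
Hence $|s_k-s_i|\le2^m|s_j-s_i|$. By (\ref{eq:sched}), $\sum_j|\beta_{k,j}|\le m2^{m(m-1)}\le2^{m^2}=1/s_0$.\hfill$\Box$

\section{Proofs for \S\ref{sec:lower}}\label{app:lower}

\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
Choose a block length $B$ so large that, with $d=qB$, we have $(18d^2)^{1/B}<e^\kappa$. Put
\[
\nu_i=(9d)^i,\qquad n=d+2d\nu_B+3 .
\]
Implied constants depend only on $q$ and $B$. All radii $\rho$ below are at most $\rho_0$, which is sufficiently small in terms of $q$ and $B$. We write $D(z,\rho)$ for a closed disc in $\R^2$, and say that a function is \emph{flat} at a point if its derivatives of order less than $q$ vanish there.

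\smallskip\noindent{\bf The class of losses.}
Let $\Omega=\{z\in\mathbb C^2:|\operatorname{Im}z_1|,|\operatorname{Im}z_2|<1\}$, with supremum norm $\|\cdot\|$. We use pairs $(U,V)$ of functions holomorphic on $\Omega$ and real on $\R^2$, with $\|U-z_1\|,\|V-z_2\|\le\frac1{10}$. By Cauchy's estimates, $(U,V)\colon\R^2\to\R^2$ differs from the identity by a $\frac15$-Lipschitz map. So it is a diffeomorphism, and both it and its inverse are $2$-Lipschitz. The loss $U^2+V^{2n}$ is coercive and analytic, and its only critical point is the zero of $(U,V)$.

For $\zeta\in\R^2$, put
\[
\pi_\zeta(z)=\Bigl(\frac12\sum_{j=1}^2\frac{(z_j-\zeta_j)^2}{4+(z_j-\zeta_j)^2}\Bigr)^q .
\]
Then $\|\pi_\zeta\|\le1$, and $\pi_\zeta$ is flat at $\zeta$. If $z$ is real and $|z-\zeta|\ge\delta$, where $0<\delta\le1$, then $\pi_\zeta(z)\ge(\delta^2/18)^q$.

We answer the queries in blocks of $B$. At the start of a block we have a pair $(U,V)$ whose loss agrees with all past answers, its zero $z^*$, and a radius $\rho$ such that
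\begin{equation}\label{eq:inv}
P:=e^{-z_1^2-z_2^2-2}\prod_{\text{past queries }\zeta}\pi_\zeta\qquad\text{satisfies}\qquad P\ge\rho\ \text{ on }D(z^*,\rho).
\end{equation}
Note that $|P|\le e^{-|\operatorname{Re}z|^2}$ on $\Omega$. Initially $(U,V)=(z_1,z_2)$ and $\rho=\rho_0$. We show how to process a block so that $U$ and $V$ change by $O(\rho^2)$, the zero moves by at most $\rho/4$, and (\ref{eq:inv}) holds again with radius $\rho^{18d^2}$. As $\rho_0$ is small, all pairs that occur stay in our class.

\smallskip\noindent{\bf Step 1.} \emph{Keep nearby queries off the valley floor.}
Let $\zeta_1,\dots,\zeta_B$ be the queries of the block; $z^*$ and $P$ keep their values from its start. Call $\zeta_i$ \emph{near} if $|\zeta_i-z^*|\le(1-\frac i{2B})\rho$, and \emph{far} otherwise. Each query is answered with the current loss. Before answering a near query, we arrange that
\begin{equation}\label{eq:off}
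|U(\zeta_i)|\ge\rho^{\nu_i}.
\end{equation}

Suppose first that $\zeta_i$ is within $\rho^{\nu_{i-1}+1}$ of some $\zeta_j$ with $j<i$. This distance is less than $\rho/(2B)$, so $\zeta_j$ is near. Then $|U(\zeta_i)|\ge\rho^{\nu_{i-1}}(1-2\rho)$, and (\ref{eq:off}) already holds.

Otherwise, the function $h=\rho^2P\prod_{j<i}\pi_{\zeta_j}$ satisfies
\[
h(\zeta_i)\ge\rho^3\bigl(\rho^{2\nu_{i-1}+2}/18\bigr)^d\ge2\rho^{\nu_i}.
\]
If (\ref{eq:off}) fails, we replace $U$ by $U+h$, and then it holds. Since $h$ is flat at all earlier queries, the earlier answers and inequalities are preserved. Over the block, $U$ changes by at most $B\rho^2$.

\smallskip\noindent{\bf Step 2.} \emph{Move the minimizer along the valley.}
Let $P_1=P\prod_{\zeta\text{ far}}\pi_\zeta$. Far queries lie outside $D(z^*,\rho/2)$. So on $D(z^*,\rho/3)$ we have $P_1\ge\rho(\rho^2/648)^d\ge\rho^{4d}$.

For a query $\zeta$ of the block in this disc, the set of $\tau$ with $|V(\zeta)+\tau P_1(\zeta)|<\rho^{4d+3}$ has length at most $2\rho^3$. Choose $\tau\in[0,\rho^2]$ outside all these sets, and put $\tilde V=V+\tau P_1$. The zero $\tilde z$ of $(U,\tilde V)$ satisfies $|\tilde z-z^*|=O(\rho^2)\le\rho/4$. For every query $\zeta$ of the block,
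\begin{equation}\label{eq:sep}
|\zeta-\tilde z|\ge\min\{\rho^{4d+3}/2,\ \rho/12\}\ge2\rho^{8d}.
\end{equation}

\smallskip\noindent{\bf Step 3.} \emph{Hide the move.}
Write
\[
V^{2n}-\tilde V^{2n}=P_1S,\qquad S=-\tau\sum_{j=0}^{2n-1}V^j\tilde V^{2n-1-j}.
\]
At near queries, $V$ and $\tilde V$ are $O(\rho)$. Let $R(X)$ be the remainder of $X^n$ on division by $\prod_{\zeta\text{ near}}(X-V(\zeta))^q$. It has degree less than $d$, and its coefficient of $X^j$ is a homogeneous polynomial of degree $n-j$ in the numbers $V(\zeta)$. So its coefficients are $O(\rho^{n-d})$. Also, $V^n-R(V)$ is flat at the near queries. Define $\tilde R$ in the same way from $\tilde V$.

Each monomial of $S$ contains the factor $V^n$ or the factor $\tilde V^n$. Replace that factor by $R(V)$ or $\tilde R(\tilde V)$, respectively. The result $\tilde S$ is a polynomial in $V,\tilde V$ of bounded degree, with coefficients $O(\rho^{n-d})$, and $S-\tilde S$ is flat at the near queries.

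Next, consider the polynomial
\[
\chi(X)=X^{-2}\Bigl(1-\prod_{\zeta\text{ near}}\bigl(1-X^2/U(\zeta)^2\bigr)^q\Bigr).
\]
By (\ref{eq:off}) its coefficients are $O(\rho^{-2d\nu_B})$, and $U^2\chi(U)-1$ is flat at the near queries. Put $W=P_1\tilde S\chi(U)$. On $\Omega$ the functions $U,V,\tilde V$ grow at most linearly, while $P_1$ has Gaussian decay. By the choice of $n$, both $\|W\|$ and $\|UW\|$ are $O(\rho^3)$.

Hence $\tilde U=U\sqrt{1+W}$ is holomorphic on $\Omega$, $\|\tilde U-U\|=O(\rho^3)$, and the zero of $(\tilde U,\tilde V)$ is still $\tilde z$. Moreover,
\[
(\tilde U^2+\tilde V^{2n})-(U^2+V^{2n})=P_1\cdot\bigl(\tilde S\,U^2\chi(U)-S\bigr).
\]
The second factor is flat at the near queries. The first is flat at the far queries and at all queries of earlier blocks. So the new pair agrees with every answer given so far.

By (\ref{eq:sep}), on $D(\tilde z,\rho^{18d^2})\subset D(z^*,\rho)$ the updated function $P$ is at least $\rho(\rho^{16d}/18)^d\ge\rho^{18d^2}$. This restores (\ref{eq:inv}).

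\smallskip\noindent{\bf Step 4.} \emph{Pass to the limit.}
After $b$ blocks, let $z_b^*$ be the zero and $\rho_b=\rho_0^{(18d^2)^b}$ the radius. The pairs converge uniformly on $\Omega$ to a pair in our class. Its loss $L$ agrees with all answers, so the algorithm makes exactly these queries on $L$. The minimizer $w^*$ of $L$ satisfies $|w^*-z_b^*|\le\sum_{j\ge b}\rho_j/4\le\rho_b/2$.

The function $P$ vanishes at past queries. So by (\ref{eq:inv}), none of the first $bB$ queries lies in $D(z_b^*,\rho_b)$. With $b=\lceil k/B\rceil$ we obtain
\[
|w_k-w^*|\ge\rho_b/2,\qquad L(w_k)\ge(\rho_b/8)^{2n}.
\]
Since $\log(1/\rho_b)=O\bigl((18d^2)^{k/B}\bigr)=o(e^{\kappa k})$, the theorem follows.\hfill$\Box$

\end{document}
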